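# Minimax Ensemble Bayesian Optimisation with Arbitrary Contexts, General Kernels and Any Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Bayesian optimisation in which an uncontrolled context is revealed after each design is chosen. Existing guarantees either pay for the complexity of the joint design–context space or treat the context as noise. We show that neither is necessary. Our algorithm takes an ensemble of $M$ kernels, only one of which has to be correct, and allows an adaptive adversary to choose contexts from an arbitrary space. Its regret is governed by the widths $e_n$ of a kernel on the design space alone. Up to logarithms, the regret at noise level $\sigma\in[0,1]$ is
$$\sqrt T+\min_{1\le n\le T}\{Te_n+\sigma\sqrt{nT}\}.$$
This holds at all horizons when the widths follow a power law or are $O(n^{-1/2})$, and at infinitely many horizons whatever the widths. We prove a matching lower bound. In particular, one exact evaluation per round achieves the full-information rate $\tilde O(\sqrt T)$ on all candidate sets precisely when $e_n=\tilde O(n^{-1/2})$. A learner that ignores the context can be held to the rate for $\sigma=1$ even when there is no noise.

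## 1 Introduction

The output of an expensive simulator or experiment often depends both on a design and on operating conditions that can be recorded but not chosen. Contextual Bayesian optimisation (BO) models the output as a function $f(x,c)$ of the design $x$ and the context $c$. Distributionally robust BO (DRBO) also accounts for not knowing the law of $c$.

Ramazyan and Derkach (2026) combine DRBO with an ensemble of Gaussian processes, to hedge against a wrong kernel as well as a wrong context law. They state a regret bound of order $\gamma_T\sqrt T$, where $\gamma_T$ is the largest information gain of any member on the joint space. Their experiments favour their context-aware method over a baseline that discards the context. The available theory suggests the opposite. For their ensemble the bound is not sublinear once the joint dimension reaches three, whereas discarding the context gives sublinear regret in every dimension.

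We ask what an unknown context and an unknown kernel really cost, and what is gained by modelling the context. Under a mild condition on the design kernel, the context costs an additive $\sqrt T$, the ensemble costs at most a factor $\sqrt{\log 2M}$, and modelling removes the context's contribution to the noise.

**Contributions.**

- We prove a high-probability regret bound for general kernels, adversarial contexts and any noise level (Theorem 4.3). It needs no smoothness in the context, no dimension of the context and no ambiguity radius.
- Its main tool is an ensemble consensus that learns the function $f(\cdot,c_t)$ in the *uniform* norm from one evaluation per round (Theorem 4.2).
- We prove a matching lower bound with i.i.d. contexts, and a larger one for context-blind learners (Theorem 4.4 and Corollary 4.5).

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 gives the algorithm and the theorems, Section 5 evaluates them on common kernels, and Section 6 concludes. Proofs are in Appendix A.

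**Notation.** The search space $\mathcal X$ is compact, the context space $\mathcal C$ is any measurable space, and $T\ge2$. The *design kernel* $\kappa$ is a continuous kernel on $\mathcal X$ whose feature map satisfies $\|\phi(x)\|\le1$. We write $N$ for the size of a $1/T$-net of $\mathcal X$ in the distance $\|\phi(x)-\phi(x')\|$. Asymptotic statements assume $N\le T^{O(1)}$, which holds for Hölder kernels on bounded subsets of $\mathbb R^{d_x}$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of logarithms, $C$ denotes absolute constants, and $\operatorname{clip}$ is projection onto $[-1,1]$.

## 2 Related Works

Kirschner and Krause (2019) study bandits with context distributions, and Kirschner et al. (2020) introduce DRBO. Continuous contexts are handled through density estimation by Huang et al. (2024) and through Wasserstein balls by Micheli et al. (2025). These analyses involve the complexity of the joint kernel, and Micheli et al. leave open whether the resulting smoothness requirement is intrinsic. Ramazyan and Derkach (2026) further assume that $f$ lies in the space of every ensemble member.

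The adversarial protocol used here is that of Sessa et al. (2019). Their GP-MW algorithm has regret $\tilde O(\sqrt T+\gamma_T\sqrt T)$, again with the joint information gain. One may instead discard the context and run an adversarial kernel bandit algorithm (Iwazaki, 2026; Zhang et al., 2026). This gives $\tilde O(\sqrt{T\gamma_T(\kappa)})$, which does not improve as the noise vanishes.

Without context, lower bounds are due to Bull (2011), Scarlett et al. (2017) and, for general kernels, Ma and Scarlett (2026). Iwazaki and Takeno (2025) give nearly optimal Matérn rates for small and zero noise. Liu and Singh (2023) show that regret cannot in general adapt to unknown smoothness in the design. We therefore fix $\kappa$ and let the ensemble express uncertainty about the joint kernel.

Doubly robust estimates (Dudík et al., 2011), control variates (Verma and Hanawal, 2021) and reward predictions (Wei and Luo, 2018) are established ways to reduce variance in bandits. The prediction-dependent bound of Ito et al. (2020) for linear bandits is linear in the dimension, whereas optimal kernel rates need its square root.

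Our proofs borrow several ideas:

- multilevel splitting, from parametric integration (Heinrich and Sindambiwe, 1999);
- covers built from mistake bounds (Zhang, 2002; Ben-David et al., 2009), and defensive forecasting (Vovk et al., 2005);
- online covering (Buchbinder and Naor, 2009), and greedy coresets (Woodruff and Yasuda, 2022);
- individual learning rates (Gaillard et al., 2014), and negative regret that offsets estimation error (Lee et al., 2020);
- truncation under a second moment (Catoni, 2012).

## 3 Preliminaries

### 3.1 Bayesian Optimisation

In round $t$ the learner draws $x_t$ from a distribution $p_t$ and the environment chooses $c_t$. Both may depend on the past, and they are conditionally independent given it. The learner then sees $c_t$ and $y_t=f(x_t,c_t)+\epsilon_t$. Given the past, $c_t$ and $x_t$, the noise has mean zero and variance at most $\sigma^2$, for a known $\sigma\in[0,1]$.

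Write $u_t=f(\cdot,c_t)$. The regret is
$$R_T=\max_{x\in\mathcal X}\sum_{t=1}^T\big(u_t(x)-u_t(x_t)\big).$$
A learner is *context-blind* if it uses only the past pairs $(x_\tau,y_\tau)$.

### 3.2 Surrogate Model

The learner knows $\kappa$ and kernels $k_1,\dots,k_M$ on $\mathcal X\times\mathcal C$, with reproducing kernel Hilbert spaces (RKHSs) $\mathcal H_1,\dots,\mathcal H_M$. The *slice* of a kernel $k$ at $c$ is the kernel $k((x,c),(x',c))$ on $\mathcal X$.

**Assumption.** For some unknown index $m_*$, we have $\|f\|_{\mathcal H_{m_*}}\le1$, and every slice of $k_{m_*}$ is at most $\kappa$ in the positive semidefinite order.

A known norm bound other than one is handled by rescaling. Nothing is assumed about the other members. All slices of a stationary kernel coincide and can serve as $\kappa$. The slice condition also holds for $\kappa(x,x')k_{\mathcal C}(c,c')$ with any kernel $k_{\mathcal C}\le1$, including $\mathbf 1\{c=c'\}$.

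For every $c$ and every finitely supported $v$, the assumption gives
$$\Big|\sum_z v(z)h(z,c)\Big|\le\|h\|_{\mathcal H_{m_*}}\Big\|\sum_z v(z)\phi(z)\Big\|.\tag{1}$$
In particular $|f|\le1$, and restricting the designs to a $1/T$-net adds at most $1$ to the regret.

### 3.3 Maximum Information Gain and Widths

The widths of $\kappa$ and their cumulative squares are
$$e_n=\inf_{\dim E\le n}\ \max_{x\in\mathcal X}\operatorname{dist}(\phi(x),E),\qquad W_n=1+\sum_{i=1}^{n-1}e_i^2,$$
where $E$ ranges over linear subspaces. Thus $e_n$ is at most the largest posterior standard deviation left by any $n$ exact evaluations. Widths are controlled by the information gain $\gamma_T(\kappa)=\max\log\det(I+K)$, the maximum being over Gram matrices of $T$ designs.

**Lemma 3.1.** There is $1\le n\le\min\{T,1+2\gamma_T(\kappa)\}$ with $e_n\le2\sqrt{\gamma_T(\kappa)/T}$.

### 3.4 Distributionally Robust Optimisation

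Let $P_t$ be the conditional law of $c_t$ given the past, and put
$$\bar R_T=\max_x\sum_{t=1}^T\mathbb E_{c\sim P_t}[f(x,c)-f(x_t,c)].$$
For i.i.d. contexts this is the regret of Ramazyan and Derkach (2026), and $\mathbb E\bar R_T\le\mathbb ER_T$. In general, Azuma's inequality and a union bound over the net give $\bar R_T\le R_T+C\sqrt{T\log(2N/\delta)}$ with probability $1-\delta$.

Moreover, for every ambiguity set $\mathbb B$ containing $T^{-1}\sum_tP_t$,
$$\frac1T\sum_t\mathbb E_{c\sim P_t}f(x_t,c)\ \ge\ \max_x\inf_{Q\in\mathbb B}\mathbb E_{c\sim Q}f(x,c)-\frac{\bar R_T}{T}.$$
A bound on $R_T$ therefore lets the average reward compete with the robust value of all such sets at once.

## 4 Method

The algorithm takes $n\in\{1,\dots,T\}$ and $\delta\in(0,1)$. It works on the net, which we again call $\mathcal X$. Set
$$U_n=\sqrt T+Te_n+\sqrt{n\big(\sigma^2T+W_n\log2M\big)},\qquad\Lambda=C_0\log\frac{NT}{\delta},$$
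where $C_0$ is a large absolute constant. Also set
$$J=\lceil\log_2T\rceil,\qquad L=\lceil\log_2n\rceil,\qquad\eta_j=\frac{2^{-j}}{\Lambda^8U_n},$$
$$s_{-1}=1,\qquad s_\ell=\max\{e_{2^\ell},1/T\},\qquad a_\ell=3s_{\ell-1}\qquad(0\le\ell\le L).$$

**Tiers.** An adversary can turn a poor design into a good one, so no design can be discarded. Instead, each design has a tier $j_t(x)\in\{0,\dots,J\}$, which increases when the design falls behind. Higher tiers are explored less often. The sets $S_{t,j}=\{x:j_t(x)\le j\}$ shrink with $t$.

For each $j$ we run a separate copy of the constructions below on $S_t=S_{t,j}$, and we omit $j$ where possible. A copy is idle, with zero error, once its set is empty. The norm $\|\cdot\|_\infty$ is taken over $S_t$.

**Exploration measure.** For each $0\le\ell\le L$, keep weights $\omega_\ell(z)$, initially $1/N$. At the start of round $t$, as long as some $\theta$ satisfies
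$$\max_{x\in S_t}\langle\theta,\phi(x)\rangle^2=1>4s_\ell^2\|\theta\|^2+\sum_{z\in S_t}\omega_\ell(z)\langle\theta,\phi(z)\rangle^2,\tag{2}$$
multiply $\omega_\ell(z)$ by $1+\langle\theta,\phi(z)\rangle^2$ for all $z\in S_t$. Then put
$$\pi_t(z)=\mathbf 1\{z\in S_t\}\,\Lambda^{-3}\sum_\ell2^{-\ell}\omega_\ell(z),\qquad\Sigma_t=\sum_z\pi_t(z)\phi(z)\phi(z)^\top.$$

**Bands.** Let $\lambda_\ell=s_\ell^2/(\Lambda^32^\ell)$ and $\lambda_{-1}=\infty$. Let $F_{t,\ell}$ be the spectral projector of $\Sigma_t$ for the interval $(\lambda_\ell,\lambda_{\ell-1}]$. With $\Sigma_t^+$ the pseudoinverse, define matrices on $S_t\times S_t$ by
$$H_{t,\ell}(x,z)=\pi_t(z)\,\phi(x)^\top F_{t,\ell}\Sigma_t^{+}\phi(z),\qquad H_t=\sum_\ell H_{t,\ell}.$$
Band $\ell$ has amplitude at most $a_\ell$, and estimating it inflates the variance by about $2^\ell$.

**Lemma 4.1.** The loop (2) terminates, and the following hold for every $t$ and $x\in S_t$.

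(a) The mass $\pi_t(z)$ is positive and nondecreasing in $t$ while $z\in S_t$, and $\sum_z\max_t\pi_t(z)\le1$.

(b) The functional $h\mapsto(H_{t,\ell}h(\cdot,c_t))(x)$ has norm at most $a_\ell$ on $\mathcal H_{m_*}$, and $\|u_t-H_tu_t\|_\infty\le3s_L$.

(c) We have $\sum_{z\in S_t}H_{t,\ell}(x,z)^2/\pi_t(z)\le5\Lambda^32^\ell$. The matrix $H_t$ satisfies this bound with $\ell=L$.

**Ensemble consensus.** For each band $\ell$ and each scale $b\in\{a_\ell2^{-i}:0\le i\le J\}$, we form a finite pool $\mathcal E_{\ell,b}$ of experts. An expert $h$ consists of a kernel index $m$ and a list of at most $a_\ell^2/b^2$ triples $(\tau,z,\varsigma)\in\{1,\dots,T\}\times\mathcal X\times\{\pm1\}$. Once $c_t$ is known, it forecasts
$$h_t(x)=\frac b{a_\ell^2}\sum_{(\tau,z,\varsigma):\,\tau\le t}\varsigma\,\langle\Psi^m_{\tau,z},\Psi^m_{t,x}\rangle_{\mathcal H_m},\qquad\Psi^m_{\tau,z}=\sum_{z'}H_{\tau,\ell}(z,z')\,k_m((z',c_\tau),\cdot).$$
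Here $\Psi^m_{\tau,z}=0$ if $z\notin S_\tau$.

Each expert has a weight $v_t(h)$, initially $1$, and $\bar v_t(h)$ is this weight normalised within its pool. With $\varphi_b(g)=(\|g\|_\infty-b)_+$, the consensus is
$$\mu_{t,\ell}\in\operatorname*{arg\,min}_{\mu\in[-a_\ell,a_\ell]^{S_t}}\ \sum_bb\sum_{h\in\mathcal E_{\ell,b}}\bar v_t(h)\,\varphi_b(h_t-\mu),\qquad\mu_t=\sum_\ell\mu_{t,\ell}.\tag{3}$$
By first-order optimality, we can choose subgradients $\zeta_t(h)\in\partial\varphi_b(h_t-\mu_{t,\ell})$ whose pool averages $\bar\zeta_{t,b}=\sum_h\bar v_t(h)\zeta_t(h)$ satisfy
$$\sum_bb\,\langle\bar\zeta_{t,b},g-\mu_{t,\ell}\rangle\le0\qquad\text{for all }g\in[-a_\ell,a_\ell]^{S_t}.\tag{4}$$
Every such subgradient has $\|\zeta_t(h)\|_1\le1$.

The observation then corrects the consensus:
$$\tilde u_t(z)=\mu_t(z)+\frac{\mathbf 1\{x_t=z\}}{p_t(z)}\big(y_t-\mu_t(z)\big),\qquad z\in S_t.\tag{5}$$
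An expert gains weight if the correction agrees with its deviation from the consensus. With $D_\ell=20\Lambda^32^{j+\ell}$,
$$v_{t+1}(h)=v_t(h)\,e^{\operatorname{clip}Y_t(h)},\qquad Y_t(h)=\frac{\langle\zeta_t(h),H_{t,\ell}\tilde u_t-\mu_{t,\ell}\rangle}{\Lambda^4D_\ell\,b}.\tag{6}$$

**Algorithm 1.** Start with $j_1(x)=0$ and $w_1(x)=1$ for all $x$. For $t=1,\dots,T$:

1. Compute $\pi_{t,j}$ for every $j$, and the distribution $q_t(x)\propto\eta_{j_t(x)}w_t(x)$.
2. Draw $x_t$ from $p_t=\alpha_tq_t+\sum_j2^{-j-2}\pi_{t,j}$, where $\alpha_t\ge\frac12$ makes the total mass one. Observe $c_t$ and $y_t$.
3. In every copy, compute (3) and (5) and apply (6).
4. For each $x$, use copy $j_t(x)$ to set
$$X_t(x)=\eta_{j_t(x)}\Big((H_t\tilde u_t)(x)-\frac{q_t(x_t)}{p_t(x_t)}\,y_t\Big),\qquad w_{t+1}(x)=w_t(x)\,e^{\operatorname{clip}X_t(x)}.$$
5. For each $x$ with $w_{t+1}(x)<e^{-\Lambda}$ and $j_t(x)<J$, raise its tier by one and reset $w_{t+1}(x)=1$.

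The variance of $(H_t\tilde u_t)(x)$ depends on the error of the consensus at the designs that inform $x$. These may carry very little exploration mass, so a mean-square bound does not control it. The next theorem controls the error at all designs.

**Theorem 4.2.** With probability at least $1-\delta/2$, every copy $j$ satisfies
$$\sum_{t=1}^T\|u_t-\mu_t\|_\infty^2\le C\big(\sigma^2T+\Lambda Ts_L^2+2^j\Lambda^{10}W_n\log2M\big).$$

Our main result follows from it.

**Theorem 4.3.** For every design kernel, ensemble and environment satisfying Section 3, and every $1\le n\le T$, with probability at least $1-\delta$ Algorithm 1 has
$$R_T\le C\log^{10}\!\Big(\frac{NT}\delta\Big)\Big(\sqrt T+Te_n+\sqrt{n\big(\sigma^2T+W_n\log2M\big)}\Big).$$

Since $W_n\le T$, Lemma 3.1 always gives $R_T=\tilde O(\sqrt{T(1+\gamma_T(\kappa))})$. For small noise the bound is much better. Its benchmark is
$$\mathcal R(T,\sigma)=\sqrt T+\min_{1\le n\le T}\big\{Te_n+\sigma\sqrt{nT}\big\}.$$

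**Theorem 4.4.** Let $M=1$, with joint kernel $k$.

(a) Suppose that some slice of $k$ equals $\kappa$, and that some function in its RKHS ranks two designs in strictly opposite orders at two contexts. Let the noise be $\mathcal N(0,\sigma^2)$. For every $T$ and $\sigma$ there is a search space $\mathcal X'\subseteq\mathcal X$ of at most $T+1$ designs on which every learner has
$$\mathbb E\bar R_T\ge c_k\,\mathcal R(T,\sigma)$$
for some $f$ of norm at most one and some i.i.d. context law. The constant $c_k>0$ depends only on $k$.

(b) Suppose that $\phi$ is not constant and that the RKHS of $\kappa$ contains the constants. Let $\mathcal C=[-1,1]$ and $k=\frac12\kappa(x,x')(1+cc')$. For context-blind learners and $\sigma=0$, the conclusion of (a) holds with $\mathcal R(T,1)$ in place of $\mathcal R(T,0)$.

Part (a) covers every strictly positive definite stationary kernel, given at least two designs and two contexts. Passing to $\mathcal X'$ cannot increase the widths, so Theorem 4.3 applies there too.

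**Corollary 4.5.** Let $A_T=1+W_T/(1+\sigma^2T+Te_T^2)$, and let $n$ attain the minimum in $\mathcal R(T,\sigma)$. With probability at least $1-\delta$,
$$R_T\le C\log^{10}(NT/\delta)\,\sqrt{A_T\log2M}\ \mathcal R(T,\sigma).$$
This matches Theorem 4.4(a) up to logarithms in each of the following cases:

1. for all $T$ and $\sigma$, if $e_n=\tilde O(n^{-1/2})$ or $e_n=\tilde\Theta(n^{-a})$ for some $a>0$;
2. for all $T$ and any widths, if $\sigma$ is bounded away from zero;
3. for any widths, at infinitely many $T$, simultaneously for all $\sigma$.

Under the hypotheses of Theorem 4.4(a), noise-free regret $\tilde O(\sqrt T)$ is achievable on all finite $\mathcal X'\subseteq\mathcal X$ if and only if $e_n=\tilde O(n^{-1/2})$.

## 5 Examples

**Matérn kernels.** The slices of a Matérn-$\nu$ kernel in dimension $d=d_x+d_c$ are Matérn-$\nu$ kernels in dimension $d_x$. On $[0,1]^{d_x}$ these have $e_n\asymp n^{-\nu/d_x}$. The upper estimate is the usual power function bound (Wendland, 2004). The lower estimate holds because $e_n^2$ is at least the sum of the Mercer eigenvalues beyond the $n$-th, and the $i$-th has order $i^{-1-2\nu/d_x}$. The table compares the stated guarantees, without logarithms.

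| Method | Contexts | Regret bound |
|---|---|---|
| Ramazyan and Derkach (2026) | i.i.d. | $T^{\frac12+\frac d{2\nu+d}}$ |
| Sessa et al. (2019) | adversarial | $T^{\frac12+\frac d{2\nu+d}}$ |
| Context-blind (Iwazaki, 2026; Zhang et al., 2026) | adversarial | $T^{\frac{\nu+d_x}{2\nu+d_x}}$ |
| Algorithm 1, and the lower bound | either | $\sqrt T+T^{1-\frac\nu{d_x}}+\sigma^{\frac{2\nu}{2\nu+d_x}}T^{\frac{\nu+d_x}{2\nu+d_x}}$ |

**The ensemble of Ramazyan and Derkach.** It consists of the squared exponential, rational quadratic, Matérn-$\frac32$ and Matérn-$\frac52$ kernels. On a cube, the RKHS of each slice embeds continuously in the Matérn-$\frac32$ space. After rescaling, that kernel can serve as $\kappa$.

Suppose that any one of the four members contains $f$, that evaluations are exact, and that $d_x\le3$. Then the regret is $\tilde O(\sqrt T)$ for every $d_c$, which enters only through the norm of $f$. The context-blind rate at $d_x=3$ is $T^{3/4}$.

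**Product kernels.** A product of $d_x$ univariate Matérn-$\nu$ kernels has $e_n=\tilde O(n^{-\nu})$ (Dũng et al., 2018). For $\nu\ge\frac12$, exact evaluations therefore give regret $\tilde O(\sqrt T)$ in every fixed design dimension, with any bounded context kernel as a further factor.

## 6 Conclusions

For the kernels in Corollary 4.5, BO with an observed adversarial context is no harder than BO without context, apart from logarithms and an unavoidable $\sqrt T$. The benefit of modelling the context is the difference between $\mathcal R(T,1)$ and $\mathcal R(T,\sigma)$, so it is greatest for nearly deterministic simulators.

The result is statistical. The expert pools are exponentially large, the logarithmic factor is not optimised, and bounds on the noise and the norm must be known. The general lower bound is proved on a finite subset of the search space. Two questions remain open: whether a polynomial-time method attains the same rate, and whether the factor $\sqrt{A_T}$ is needed for irregular widths.

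## 7 Impact Statement

This work is theoretical. It indicates when recording operating conditions can save expensive evaluations. Its guarantees require that the context does not react to the current design, which should be checked in applications.

## A Missing proofs

Constants $C$ in this appendix do not depend on $C_0$. We may therefore take $\Lambda$ larger than any fixed multiple of $\log(NT/\delta)$. In particular, $J+2\le\Lambda$ and $L+2\le\Lambda$.

Let $\mathbb E_t$ condition on the past and on $c_t$. Under this conditioning, $x_t$ has law $p_t$, and the forecasts, the consensus and the subgradients are fixed.

For every real $v$,
$$e^{\operatorname{clip}v}\le1+v+v^2.\tag{7}$$
This is standard for $|v|\le1$ and immediate otherwise. Hence, for square-integrable $Z_t$ determined by the end of round $t$, and for either sign,
$$\exp\Big(\pm\sum_{\tau\le t}(\operatorname{clip}Z_\tau-\mathbb E_\tau Z_\tau)-\sum_{\tau\le t}\mathbb E_\tau Z_\tau^2\Big)\tag{8}$$
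is a supermartingale. We use Ville's inequality: a nonnegative supermartingale ever exceeds $e^r$ times its initial value with probability at most $e^{-r}$.

### A.1 Widths and exploration measures

**Proof of Lemma 3.1.** Write $\gamma=\gamma_T(\kappa)$. Choose $T$ designs greedily, each maximising $\phi^\top(I+\Sigma)^{-1}\phi$, where $\Sigma$ is the sum of $\phi\phi^\top$ over the earlier choices. The maxima are nonincreasing and at most one. By the determinant lemma and $v\le2\log(1+v)$ on $[0,1]$, they sum to at most $2\gamma$. The final $\Sigma$ thus satisfies $\phi(x)^\top(I+\Sigma)^{-1}\phi(x)\le2\gamma/T$ for all $x$.

At most $\min\{T,2\gamma\}$ eigenvalues of $\Sigma$ exceed one. The squared distance from $\phi(x)$ to the span of their eigenvectors is at most $2\phi(x)^\top(I+\Sigma)^{-1}\phi(x)\le4\gamma/T$. ∎

**Proof of Lemma 4.1.** Fix $\ell$ and the sets revealed so far. Order $\mathcal X$ so that each of these sets is an initial segment. Scan the designs in this order, adding $x$ to an initially empty set $Z$ whenever
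$$\phi(x)^\top(2s_\ell^2I+\Sigma_Z)^{-1}\phi(x)>1,\qquad\Sigma_Z=\sum_{z\in Z}\phi(z)\phi(z)^\top.$$
Whether or not $x\in S_t$ was added, every $\theta$ satisfies
$$\langle\theta,\phi(x)\rangle^2\le2s_\ell^2\|\theta\|^2+\sum_{z\in Z\cap S_t}\langle\theta,\phi(z)\rangle^2.\tag{9}$$

Each addition at least doubles $\det(I+\Sigma_Z/(2s_\ell^2))$. The eigenvalues of $\Sigma_Z$ are at most $N$. By the definition of the widths, all but the largest $2^\ell$ of them sum to at most $|Z|s_\ell^2$. Therefore
$$|Z|\log2\le2^\ell\log(1+NT^2)+|Z|/2,$$
and $|Z|\le6\cdot2^\ell\log(1+NT^2)$.

Consider an update triggered by (2). It adds less than one to the total mass of $\omega_\ell$. It also has $2s_\ell^2\|\theta\|^2<\frac12$, so the sum in (9) exceeds $\frac12$. Since $\log(1+v)\ge v/2$ on $[0,1]$, the update increases $\sum_{z\in Z}\log(N\omega_\ell(z))$ by at least $\frac14$. After $r$ updates in total,
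$$r/4\le|Z|\log\big(N(1+r)\big).$$
As $|Z|\le N$, this gives first $r\le CN^2$ and then $r\le C|Z|\log2N$. So the loop terminates, and the mass of $\omega_\ell$ on all of $\mathcal X$ never exceeds $1+r\le2^\ell\Lambda^2$. The weights never decrease, which proves (a).

When the loop stops, every $x\in S_t$ satisfies $\phi(x)\phi(x)^\top\preceq4s_\ell^2I+\Lambda^32^\ell\Sigma_t$. Equivalently,
$$\phi(x)^\top(4s_\ell^2I+\Lambda^32^\ell\Sigma_t)^{-1}\phi(x)\le1.$$
Let $F_{\le\ell}=\sum_{i\le\ell}F_{t,i}$. The matrix being inverted is at most $5\Lambda^32^\ell\Sigma_t$ on the range of $F_{\le\ell}$, and at most $5s_\ell^2I$ on its orthogonal complement. Hence
$$\|(I-F_{\le\ell})\phi(x)\|^2\le5s_\ell^2,\qquad\phi(x)^\top F_{\le\ell}\Sigma_t^+\phi(x)\le5\Lambda^32^\ell.\tag{10}$$
The definition of $H_{t,\ell}$ gives
$$\sum_zH_{t,\ell}(x,z)\phi(z)=F_{t,\ell}\phi(x),\qquad\sum_z\frac{H_{t,\ell}(x,z)^2}{\pi_t(z)}=\phi(x)^\top F_{t,\ell}\Sigma_t^+\phi(x).$$
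The same identities hold for $H_t$ with $F_{\le L}$. Now (b) follows from (1) and the first bound in (10), applied at $\ell-1$ and at $L$. For $\ell=0$ use $\|\phi(x)\|\le1$. Part (c) follows from the second bound in (10). ∎

### A.2 Uniform regression guarantees

Fix a copy $j$ and put $V_{t,j}=\sigma^2+\|u_t-\mu_t\|_\infty^2$. By (5), $\mathbb E_t\tilde u_t=u_t$ on $S_t$. Since $p_t\ge2^{-j-2}\pi_t$, Lemma 4.1(c) gives
$$\operatorname{Var}_t\big((H_{t,\ell}\tilde u_t)(x)\big)\le V_{t,j}\sum_z\frac{H_{t,\ell}(x,z)^2}{p_t(z)}\le D_\ell V_{t,j}.\tag{11}$$
The same holds for $H_t$ with $D_L$.

**Proof of Theorem 4.2.** Define
$$g_{t,\ell}=H_{t,\ell}u_t,\qquad\rho_{t,\ell}=\|g_{t,\ell}-\mu_{t,\ell}\|_\infty,\qquad\bar V_t=\sigma^2+\Lambda\Big(9s_L^2+\sum_\ell\rho_{t,\ell}^2\Big).$$
Lemma 4.1(b) gives $\|g_{t,\ell}\|_\infty\le a_\ell$, and so $\rho_{t,\ell}\le2a_\ell$. With the Cauchy–Schwarz inequality, it also gives $V_{t,j}\le\bar V_t$. We bound $\bar V=\sum_t\bar V_t$.

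*Step 1: every pool contains an accurate expert.* Fix $\ell$ and $b$, and write $\Psi_{t,x}=\Psi^{m_*}_{t,x}$. Then $g_{t,\ell}(x)=\langle f,\Psi_{t,x}\rangle$ and $\|\Psi_{t,x}\|\le a_\ell$.

Along the realised run, start from $\theta=0\in\mathcal H_{m_*}$. In round $t$, as long as some $x\in S_t$ and some sign $\varsigma$ satisfy $\varsigma\langle f-\theta,\Psi_{t,x}\rangle>b$, record $(t,x,\varsigma)$ and add $\varsigma ba_\ell^{-2}\Psi_{t,x}$ to $\theta$. Each such step reduces $\|f-\theta\|^2$ by at least $b^2/a_\ell^2$, so at most $a_\ell^2/b^2$ triples are recorded. Together with $m_*$, they define an expert $h^*$ with $\|h^*_t-g_{t,\ell}\|_\infty\le b$ for all $t$. By convexity,
$$\langle\zeta_t(h^*),g_{t,\ell}-\mu_{t,\ell}\rangle\ge\varphi_b(h^*_t-\mu_{t,\ell})-\varphi_b(h^*_t-g_{t,\ell})\ge(\rho_{t,\ell}-2b)_+.\tag{12}$$

*Step 2: its weight cannot grow much.* Let $\beta=1/(\Lambda^4D_\ell b)$. For every expert,
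$$\mathbb E_tY_t(h)=\beta\langle\zeta_t(h),g_{t,\ell}-\mu_{t,\ell}\rangle.$$
By (11) and $\|\zeta_t(h)\|_1\le1$,
$$\mathbb E_tY_t(h)^2\le\beta^2(D_\ell V_{t,j}+\rho_{t,\ell}^2)\le2\beta^2D_\ell\bar V_t.$$
By (7), the conditional expected growth factor of the pool's total weight in round $t$ is therefore at most
$$\exp\big(\beta\langle\bar\zeta_{t,b},g_{t,\ell}-\mu_{t,\ell}\rangle+2\beta^2D_\ell\bar V_t\big).$$

Put $\Gamma=\log|\mathcal E_{\ell,b}|+\Lambda/30$. With probability at least $1-2e^{-\Lambda/30}$,
$$\begin{aligned}\beta\sum_t(\rho_{t,\ell}-2b)_+&\overset{(i)}\le\sum_t(\mathbb E_tY_t)(h^*)\\&\overset{(ii)}\le\log v_{T+1}(h^*)+2\beta^2D_\ell\bar V+\Gamma\\&\overset{(iii)}\le\beta\sum_t\langle\bar\zeta_{t,b},g_{t,\ell}-\mu_{t,\ell}\rangle+4\beta^2D_\ell\bar V+2\Gamma.\end{aligned}$$
Here (i) is (12). Step (ii) applies Ville's inequality to (8) for every expert, with a union bound, so it covers the run-dependent $h^*$. Step (iii) applies Ville's inequality to the total weight divided by the product of the growth bounds.

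There are at most $(J+1)^3$ pools across all copies. The display thus holds for all of them with probability at least $1-\delta/2$.

*Step 3: summing over scales and bands.* Since $|\mathcal E_{\ell,b}|\le M(2NT+1)^{a_\ell^2/b^2}$ and $b\le a_\ell$, we have $b^2\Gamma\le a_\ell^2\Lambda\log2M$. Multiply the last display by $b/\beta$ and sum over $b$. By (4), the inner products contribute a nonpositive amount, leaving
$$\sum_t\sum_bb\,(\rho_{t,\ell}-2b)_+\le4\Lambda^{-3}\bar V+2\Lambda^6D_\ell a_\ell^2\log2M.$$
If $4a_\ell/T\le\rho\le2a_\ell$, some scale lies in $(\rho/8,\rho/4]$, and it has $b(\rho-2b)\ge\rho^2/16$. Rounds with $\rho_{t,\ell}<4a_\ell/T$ add at most $16a_\ell^2$ to $\sum_t\rho_{t,\ell}^2$. Thus
$$\sum_t\rho_{t,\ell}^2\le64\Lambda^{-3}\bar V+48\Lambda^6D_\ell a_\ell^2\log2M.$$
Substituting into the definition of $\bar V$ gives
$$\bar V\le\sigma^2T+9\Lambda Ts_L^2+\frac{64}\Lambda\bar V+C2^j\Lambda^{10}\log(2M)\sum_{\ell=0}^L2^\ell s_{\ell-1}^2.$$
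The widths are nonincreasing and $2^{L-1}<n\le T$, so the last sum is at most $CW_n$. As $\bar V$ is finite and $\Lambda\ge128$, we can absorb the term $64\bar V/\Lambda$ into the left side. ∎

### A.3 Regret bounds

**Proof of Theorem 4.3.** Define
$$\Delta_t(x)=u_t(x)-\langle q_t,u_t\rangle,\qquad G_t(x)=\sum_{\tau\le t}\Delta_\tau(x).$$

*Step 1: estimation error.* The variable $y_tq_t(x_t)/p_t(x_t)$ has conditional mean $\langle q_t,u_t\rangle$. Its conditional second moment is at most $4$, because $p_t\ge q_t/2$. By Lemma 4.1(b), (11) and $2^L\le2n$, every $x$ satisfies
$$\big|\mathbb E_tX_t(x)-\eta_{j_t(x)}\Delta_t(x)\big|+\mathbb E_tX_t(x)^2\le\xi_t,$$
where
$$\xi_t=3\eta_0s_L+40\eta_0^2+80\Lambda^3n\eta_0^2\sum_j2^{-j}V_{t,j}.$$
We have $Ts_L\le U_n$ and $nTs_L^2\le U_n^2$. On the event of Theorem 4.2, it follows that
$$\sum_t\xi_t\le3\eta_0U_n+C\Lambda^{14}\eta_0^2U_n^2\le1.$$

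*Step 2: two concentration events.* Apply Ville's inequality to (8) with $Z_t=X_t(x)$ and $r=\Lambda/30$, for both signs and all $x$. Taking differences of partial sums shows that, for every interval $I$ of rounds,
$$\Big|\sum_{t\in I}\big(\operatorname{clip}X_t(x)-\eta_{j_t(x)}\Delta_t(x)\big)\Big|\le2+\frac\Lambda{15}\le\frac\Lambda{10}.\tag{13}$$

Next let $\Phi_t=\sum_x\big(w_t(x)+J-j_t(x)\big)$. The choice of $q_t$ gives $\sum_xw_t(x)\eta_{j_t(x)}\Delta_t(x)=0$, and a change of tier does not increase $\Phi_t$. By (7), $\mathbb E_t\Phi_{t+1}\le(1+\xi_t)\Phi_t$. Ville's inequality therefore gives
$$\log w_t(x)\le\log\big(N(J+1)\big)+1+\frac\Lambda{30}\le\frac\Lambda{10}\qquad\text{for all }t,x.\tag{14}$$
These applications fail with total probability at most $(2N+1)e^{-\Lambda/30}\le\delta/4$.

*Step 3: two-sided control of $G_t$.* Let $I$ be an initial part of the period that $x$ spends in tier $i$. Then $\sum_{t\in I}\operatorname{clip}X_t(x)$ is the logarithm of its weight at the end of $I$, before any reset. By (13) and (14), the quantity $\eta_i\sum_{t\in I}\Delta_t(x)$ is

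- always at most $\Lambda/5$;
- at most $-9\Lambda/10$ if $I$ ends with a change of tier;
- at least $-2\Lambda$ if $i<J$, because the log-weight never falls below $-\Lambda-1$.

If $j_t(x)=0$, this gives $G_t(x)\le\Lambda/(5\eta_0)$. If $j_t(x)=i\ge1$, all completed periods contribute negatively, and
$$G_t(x)\le-\frac{9\Lambda}{10\eta_{i-1}}+\frac{\Lambda}{5\eta_i}<0.$$
Summing the lower bounds over tiers as well, we obtain
$$G_t(x)\le\frac\Lambda{\eta_0}\quad\text{for all }x,\qquad G_t(x)\ge-\frac{4\Lambda}{\eta_j}\quad\text{for }x\in S_{t,j}.\tag{15}$$
For $j=J$, the second bound follows directly from $|G_t(x)|\le2T\le2/\eta_J$.

*Step 4: the cost of exploration.* Fix $j$ and $z$, and let $t'$ be the last round with $z\in S_{t',j}$. Put $\pi_{0,j}=0$. Summation by parts, Lemma 4.1(a) and (15) give
$$-\sum_t\pi_{t,j}(z)\Delta_t(z)=\sum_{t\le t'}\big(\pi_{t,j}(z)-\pi_{t-1,j}(z)\big)\big(G_{t-1}(z)-G_{t'}(z)\big)\le\frac{5\Lambda}{\eta_j}\max_t\pi_{t,j}(z).$$
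Summing over $z$ and $j$, and using Lemma 4.1(a) again,
$$\sum_t\langle q_t-p_t,u_t\rangle=-\sum_j2^{-j-2}\sum_{t,z}\pi_{t,j}(z)\Delta_t(z)\le\sum_j2^{-j-2}\frac{5\Lambda}{\eta_j}\le\frac{2\Lambda^2}{\eta_0}.$$

By Azuma's inequality, $\sum_t(\langle p_t,u_t\rangle-u_t(x_t))\le\sqrt{T\Lambda}$ with probability at least $1-\delta/4$. Including the discretisation error,
$$R_T\le1+\max_xG_T(x)+\frac{2\Lambda^2}{\eta_0}+\sqrt{T\Lambda}\le C\Lambda^{10}U_n.\qquad∎$$

### A.4 Lower bounds

**Proof of Theorem 4.4.** We embed a finite-armed bandit and use the testing argument of Auer et al. (2002).

*Step 1: the embedding.* Let $1\le n\le T$ with $e_n>0$. Choose $\mathcal X'=\{z_0,\dots,z_n\}$ to maximise the Gram determinant of $\kappa$. Each $\phi(z_i)$ is then a farthest feature from the span of the other $n$, so its distance from that span is at least $e_n$. Hence there are functions $g_i$ with $\|g_i\|_\kappa\le1/e_n$ and $g_i(z_l)=\mathbf 1\{i=l\}$.

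Fix the context at a value whose slice is $\kappa$. For $0<\varepsilon\le e_n/2$, the function $\varepsilon g_i$ extends from that slice to a function of the same norm in the RKHS of $k$.

*Step 2: testing.* Suppose that design $z_l$ returns $\varepsilon\mathbf 1\{l=i\}$ plus an independent draw from a law $Q$. Let $\mathbb P_i$ be the law of the run, and $\mathbb P_\varnothing$ its law when $\varepsilon=0$. Let $N_i$ count the plays of $z_i$ in the first $T'\le T$ rounds.

Choose $i$ with $\mathbb E_\varnothing N_i\le T'/(n+1)$, and put $r=\lfloor3T'/(2n+2)\rfloor\le3T'/4$. Markov's inequality gives $\mathbb P_\varnothing(N_i\le r)\ge\frac13$. This event depends on the rewards of $z_i$ only through the first $r$ of them.

Suppose that the $r$-fold products of $Q$ and of its shift by $\varepsilon$ are within $\frac16$ in total variation. Then $\mathbb P_i(N_i\le r)\ge\frac16$, and so $\mathbb E_i\bar R_T\ge\varepsilon T'/24$. We use this twice.

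First take $n=T$ and $T'=\lfloor T/2\rfloor$. Then $r=0$, and $\varepsilon=e_T/2$ gives a lower bound of order $Te_T$ at every noise level.

Next take $T'=T$ and $Q=\mathcal N(0,\sigma^2)$ with $\sigma>0$. The total variation is at most $\varepsilon\sqrt r/(2\sigma)$. Choosing $\varepsilon$ to be a small multiple of $\min\{e_n,\sigma\sqrt{n/T}\}$ gives a lower bound of order
$$\min\{Te_n,\sigma\sqrt{nT}\}.\tag{16}$$

*Step 3: the unknown context law.* By hypothesis, there is a unit-norm $f$ for which $f(z,c)-f(z',c)$ equals $\alpha>0$ at a context $c_+$ and $-\alpha'<0$ at a context $c_-$. Take $\mathcal X'=\{z,z'\}$. Consider the two laws on $\{c_+,c_-\}$ that give $c_+$ probability $\alpha'/(\alpha+\alpha')\pm\vartheta/\sqrt T$.

Under these laws the two designs are ranked oppositely, with gap $(\alpha+\alpha')\vartheta/\sqrt T$. Since $f$ is the same in both cases, the Kullback–Leibler divergence between the runs is that of the $T$ contexts, which is $O_k(\vartheta^2)$. For small $\vartheta$ the runs are within $\frac12$ in total variation. Averaged over the two laws, each round then uses the wrong design with probability at least $\frac14$. The regret under one of them is at least $(\alpha+\alpha')\vartheta\sqrt T/4$.

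*Step 4: comparison with $\mathcal R$.* Let $n_*$ be the least $n\le T$ with $Te_n\le\sigma\sqrt{nT}$.

- If there is no such $n$, the minimum in $\mathcal R$ is at most $2Te_T$.
- If $n_*=1$, the minimum is at most $2\sqrt T$.
- Otherwise the minimum is at most $3\sigma\sqrt{(n_*-1)T}$, which is three times (16) at $n=n_*-1$.

In each case, one of the constructions above gives a constant fraction of $\mathcal R(T,\sigma)$. This proves (a).

*Step 5: context-blind learners.* For the kernel in (b), the function $g(x)+c\,g'(x)$ has squared norm $2(\|g\|_\kappa^2+\|g'\|_\kappa^2)$. Let $B=\|1\|_\kappa$. Then $f=\varepsilon g_i(x)+c/(2B)$ has norm at most one.

Draw $c$ with density $\cos^2(\pi c/2)$ on $[-1,1]$. A context-blind learner faces the problem of Step 2, with $Q$ the law of $c/(2B)$. The square root of the density of $Q$ is Lipschitz and compactly supported. The squared Hellinger distance to its shift by $\varepsilon$ is therefore $O_B(\varepsilon^2)$, and the total variation between the $r$-fold products is $O_B(\varepsilon\sqrt r)$. This yields (16) with $\sigma=1$.

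Step 3 applies with $f=c\,g(x)$ for a suitably scaled non-constant $g$. Step 4 with $\sigma=1$ now proves (b). ∎

**Proof of Corollary 4.5.** For $n\le T$,
$$\sqrt{nW_n}\le\sqrt{A_T}\,\big(\sqrt T+\sigma\sqrt{nT}+Te_n\big),$$
so the stated bound follows from Theorem 4.3. Taking $\delta=1/T$ gives the corresponding bound in expectation. It remains to show that $A_T$ is polylogarithmic in each case.

In case 1, $W_T$ is polylogarithmic if $e_n=\tilde O(n^{-1/2})$. If instead $a<\frac12$, then $W_T=\tilde O(T^{1-2a})=\tilde O(Te_T^2)$. In case 2, use $W_T\le T$.

In case 3, if $ne_n^2$ is bounded then $W_T=O(\log T)$. Otherwise there are infinitely many $T$ with $Te_T^2=\max_{n\le T}ne_n^2$, and each of them has $W_T\le1+Te_T^2(1+\log T)$.

For the final equivalence, sufficiency is Theorem 4.3 with $\sigma=0$ and $n=T$. It applies to every $\mathcal X'\subseteq\mathcal X$, which also has polynomial-size nets. Necessity follows from Theorem 4.4(a), because $\mathcal R(T,0)=\sqrt T+Te_T$. ∎
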